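# The Cost of Constructing Noisy-Or Belief Networks From Realistic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many cases, and how much time, are needed to construct a well-conditioned noisy-or belief network with a given node order when the cases are both selected and noisy. If the chance that a case is recorded depends in an unknown way on its root variables, the cost for in-degree $d$ is $\exp(d^{1/5+o(1)})$, up to a polynomial in the number of nodes. The upper bound is attained by an incremental learning rule, and the lower bound holds for every method. By comparison, existing noise corrections are exponential in $d$, and merely estimating the probability that $d$ variables are all normal costs $\exp(\Theta(d^{1/3}))$. If the selection only removes null cases, as in the work of Peng, Zhou and Cho, we show that networks of any in-degree can be constructed in polynomial time, provided their probabilities lie on a grid of polynomial size or their depth is bounded. This requires no prior knowledge of the noise level, the frequency of null cases, or the roots.

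## 1 Introduction

Methods for constructing belief networks are usually designed for case data that sample the domain faithfully. Peng, Zhou and Cho [12] drew attention to two ways in which diagnostic data fail to do so. Null cases, in which every variable is normal, are seldom recorded, and the recorded values may be wrong. On noisy-or networks, the two methods they tested had complementary weaknesses. Extended Hebbian learning (EHL) [11] is unaffected by the removal of null cases but is easily misled by noise. The K2 algorithm [4] tolerates noise better, but adds links between roots when null cases are removed. The modifications proposed in [12] help in simulations. They need prior knowledge or tuning, however, and are not guaranteed to recover the network.

Later corrections for noise have a price that grows exponentially with the number of parents. Halpern, Horng and Sontag [8] recover the joint distribution of a node and its candidate parents by inverting a known noise channel. Goel, Kane and Klivans [6] learn Ising models under known flip rates, with a sample size exponential in the total weight at a node. There is reason to expect some such price. Estimating the probability that $d$ variables are all zero takes $\exp(\Theta(d^{1/3}))$ noisy cases at constant accuracy and noise level [5,13]. On the other hand, deterministic conjunctions can be PAC learned under uniform attribute noise in polynomial time [7]. For noisy-or networks, where a symptom may have hundreds of causes, we know of neither a general subexponential method nor a superpolynomial lower bound.

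Two questions thus remain. Can a method be as indifferent to selection as EHL and also resist noise? And can networks be constructed efficiently from the noisy non-null data of [12]? We show that combining the two properties costs $\exp(d^{1/5+o(1)})$, no more and no less (Theorems 1 and 2). We then show that noisy non-null data reveal their own noise level and the amount of deletion (Theorem 3). This leads to a polynomial method for networks of any in-degree that have limited precision or bounded depth (Theorem 4). Like K2 and EHL, our methods are given the node order.

Section 2 describes the models and a standard optimization tool. Section 3 treats arbitrary selection on the roots, and Section 4 treats non-null data. Section 5 states what remains open. Two longer proofs are placed in the appendix.

## 2 Background

### 2.1 Noisy-Or Networks and Realistic Data

A noisy-or network has binary nodes $v_1,\dots,v_n$, numbered so that parents precede children. The roots are independent, with priors $p_j$. The link from $v_j$ to $v_i$ has causal strength $c_{ji}$, which is zero if the link is absent. Put $\theta_{ji}=-\ln(1-c_{ji})$. Each non-root satisfies

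$$P(v_i=0\mid v_1,\dots,v_{i-1})=\prod_{j<i}(1-c_{ji})^{v_j}=\exp\Big(-\sum_{j<i}\theta_{ji}v_j\Big). \tag{1}$$

The *depth* of a node is the length of the longest directed path ending at it.

Let $Q$ be the distribution of the recorded cases before noise. We speak of *selected data* when the roots have an arbitrary unknown joint distribution, called the *case mix*, and the non-roots are then generated in order by Eq. (1). This occurs whenever the chance of recording a case depends only on its roots. A case is null exactly when all its roots are zero, so *non-null data* are a special kind of selected data. They have

$$Q=\kappa P-(\kappa-1)\delta_{\mathbf 0},\qquad 1\le\kappa\le 1/(1-P(\mathbf 0)), \tag{2}$$

where $\delta_{\mathbf 0}$ is the point mass at the null case. The unknown $\kappa$ allows any fraction of the null cases to be removed.

As in [12], noise inverts each value independently with probability $p<1/2$, and we observe the result $v^*$. Define

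$$\mu=1-2p,\qquad \sigma^2=p(1-p)/\mu^2,\qquad \tilde v_j=(v_j^*-p)/\mu .$$

Given $v$, the corrected values $\tilde v_j$ are independent, with mean $v_j$ and variance $\sigma^2$. Both $|\tilde v_j|$ and $|1-\tilde v_j|$ are at most $1/\mu$.

Let $0<\gamma\le1/4$ be known. We call the data *$\gamma$-regular* if the following hold.

**(R1)** Every nonzero strength lies in $[\gamma,1-\gamma]$.

**(R2)** For every non-root $v_i$, we have $E_Q[(1-v_i)zz^T]\succeq\gamma I$, where $z=(1,v_1,\dots,v_{i-1})^T$.

By (R1), each nonzero $\theta_{ji}$ lies in $[\gamma,B]$, where $B=\ln(1/\gamma)>1$. Some condition like (R2) is needed even without noise, since no data can separate two candidate parents that always agree.

These conditions allow large in-degree. For example, take any bipartite network with at least two roots, priors $1/n$ and strengths in $[0.1,0.9]$. Its non-null data are regular with $\gamma=n^{-O(1)}$, as one sees by keeping only the cases with one or two abnormal roots in (R2).

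### 2.2 Incremental Learning

Both of our methods use projected stochastic gradient descent [18]. Running times count operations on real numbers, and $\|\cdot\|$ is the Euclidean norm.

**Lemma 1:** Let $F$ be convex and differentiable on a compact convex set $\Theta$ of $\ell_1$ diameter at most $D$. Let $\theta(t+1)$ be the projection of $\theta(t)-\alpha g(t)$ onto $\Theta$. Suppose that, given the past, $E\|g(t)\|^2\le G^2$ and $\|Eg(t)-\nabla F(\theta(t))\|_\infty\le\beta$. With $\alpha=D/(G\sqrt T)$, the average $\bar\theta$ of the first $T$ iterates satisfies, for every $\theta^\circ\in\Theta$,

$$E F(\bar\theta)-F(\theta^\circ)\le DG/\sqrt T+D\beta .$$

**Proof:** Projection does not increase distances, so

$$2\alpha\, g(t)\cdot(\theta(t)-\theta^\circ)\le\|\theta(t)-\theta^\circ\|^2-\|\theta(t+1)-\theta^\circ\|^2+\alpha^2\|g(t)\|^2 .$$

By convexity, the conditional mean of the left side is at least $2\alpha(F(\theta(t))-F(\theta^\circ)-D\beta)$. Sum over $t$ and apply Jensen's inequality. □

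If $E\|\bar\theta-\theta^\circ\|^2\le\varepsilon^2/4$, one run is within $\varepsilon$ with probability at least $3/4$. The coordinatewise median of $O(\log n)$ independent runs is then within $\varepsilon$ in every coordinate, with probability at least $1-1/(100n)$. We call this *taking medians*.

### 2.3 Summary

The indifference of EHL to null cases reflects a more general fact. Eq. (1) holds under every case mix, so a rule based on it alone need not model the roots. Section 3 finds the price of this generality under noise. Section 4 avoids that price by using the independence of the roots, which Eq. (2) disturbs through only one unknown number.

## 3 Learning With Noisy Selected Case Data

In this section the noise level and the list of roots are given. Both will be obtained from the data in Section 4.

**Theorem 1:** Consider noisy $\gamma$-regular selected data from a network of in-degree at most $d$, and let $0<\varepsilon\le\gamma/3$. With probability at least $0.99$, the structure can be found exactly, and every $\theta_{ji}$ to within $\varepsilon$, from

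$$N=n\log n\cdot\exp\Big(O\big((1+\sigma^2d)^{1/5}\ln^2\tfrac{d}{\varepsilon\mu}\big)\Big) \tag{3}$$

cases, in time $N\cdot\mathrm{poly}(n)$.

To describe the method, fix a non-root $y=v_i$. Let $x$ be the vector of its predecessors and $\theta^\circ$ its true parameter vector. We search in

$$\Theta=\Big\{\theta\in[0,B]^{i-1}:\ \sum_j\theta_j\le dB\Big\},$$

and write $W=\theta\cdot x$. Note that $\|\theta\|^2\le dB^2$ on $\Theta$. By Eq. (1), for every $\tau$ the true vector solves

$$E_Q\big[x\big((1-y)e^{(1-\tau)W}-e^{-\tau W}\big)\big]=0. \tag{4}$$

The choice $\tau=1$ gives the equation behind the GLM-tron [9]. The choice $\tau=0$ is an analogue of interaction screening [16]. We use a small positive $\tau$, for two reasons.

First, $y=0$ is rare when $W$ is large. The first exponential can therefore be cut off at degree about $1/\tau$. Second, the other exponential varies slowly, and can be estimated from noisy cases at cost about $\exp((\sigma^2d\tau^2)^{1/3})$. Ignoring logarithms, the two costs balance when $1/\tau=(\sigma^2d)^{1/5}$. A similar passage from exponent $1/3$ to $1/5$ occurs in Chase's work on trace reconstruction [3].

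Specifically, put $u=(1+\sigma^2d)^{1/5}$ and $\ell=\ln(96dB/(\gamma\varepsilon^2\mu))$, and let

$$\tau=\frac1{2u},\qquad \omega=\frac1{2u^2},\qquad k=\lceil2u\ell\rceil,\qquad R=\lceil u\ell\rceil .$$

With $T_k(w)=\sum_{r=0}^k w^r/r!$, the objective is

$$F(\theta)=E_Q\left[\frac{(1-y)\,T_{k+1}((1-\tau)W)}{1-\tau}+\frac{e^{-\tau W}}{\tau}\right].$$

Its gradient is the truncated form of Eq. (4),

$$\nabla F(\theta)=E_Q\big[x\big((1-y)T_k((1-\tau)W)-e^{-\tau W}\big)\big]. \tag{5}$$

**Lemma 2:** $F$ is convex on $\Theta$, and for all $\theta\in\Theta$,

$$F(\theta)-F(\theta^\circ)\ge\frac\gamma4\|\theta-\theta^\circ\|^2-2dBe^{-\ell}.$$

**Proof:** On $\Theta$ we have $W\ge0$, and hence $T_{k-1}((1-\tau)W)\ge1$. By (R2), the Hessian satisfies

$$\nabla^2F\succeq(1-\tau)E_Q[(1-y)xx^T]\succeq(\gamma/2)I.$$

For every $w\ge0$,

$$0\le e^{-\tau w}-e^{-w}T_k((1-\tau)w)=\sum_{r>k}(1-\tau)^r\,\frac{e^{-w}w^r}{r!}\le(1-\tau)^{k}\le e^{-\ell}.$$

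Eqs. (1) and (5) then give $\|\nabla F(\theta^\circ)\|_\infty\le e^{-\ell}$. Since $\|\theta-\theta^\circ\|_1\le2dB$, the claim follows from Taylor's theorem. □

It remains to estimate Eq. (5) from one noisy case. We start from a product estimator of the kind used in [6], but give it a complex parameter $s$:

$$\Phi_j(s)=\tilde x_j\,e^{-s\theta_j}\prod_{l\ne j}\big(1+(e^{-s\theta_l}-1)\tilde x_l\big),\qquad \Phi_{j,r}(s)=\frac{(-1)^r}{r!}\frac{d^r\Phi_j}{ds^r}(s).$$

Given the clean case, $\Phi_j(s)$ has mean $x_je^{-sW}$. Therefore

$$E[\Phi_{j,r}(s)\mid v]=x_jW^re^{-sW}/r!. \tag{6}$$

Let $\zeta=(\tau-\omega)/(\tau+\omega)=(u-1)/(u+1)$. For each new case, the learning rule performs the step of Lemma 1 with

$$g_j=(1-\tilde y)\sum_{r=0}^k(1-\tau)^r\Phi_{j,r}(0)-(1-\zeta)\sum_{m=0}^{R-1}\zeta^m\sum_{r=0}^m\binom mr(-2\omega)^r\Phi_{j,r}(\omega). \tag{7}$$

This can be computed in time $\mathrm{poly}(n,k)$ by multiplying truncated power series. By Eq. (6), a contaminated null case gives $g$ mean zero. This is the counterpart, under noise, of the invariance of EHL proved in [12].

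**Lemma 3:** For $\theta\in\Theta$, we have $\|Eg-\nabla F(\theta)\|_\infty\le e^{-\ell}$ and $Eg_j^2\le\exp(O(u\ell^2))$.

**Proof:** By Eq. (6) and the independence of the noise on $y$, the first part of Eq. (7) is unbiased for the first part of Eq. (5).

For the second part, let $L_m(t)=\sum_{r=0}^m\binom mr(-t)^r/r!$ be the Laguerre polynomials. For $t\ge0$ and $0\le\zeta<1$, they satisfy [15]

$$|L_m(t)|\le e^{t/2},\qquad (1-\zeta)\sum_{m\ge0}\zeta^mL_m(t)=e^{-t\zeta/(1-\zeta)}.$$

Since $\omega(1+\zeta)/(1-\zeta)=\tau$, it follows that

$$e^{-\tau W}=(1-\zeta)\sum_{m\ge0}\zeta^mL_m(2\omega W)e^{-\omega W}.$$

By Eq. (6), the second part of Eq. (7) has conditional mean $x_j$ times the first $R$ terms of this series. The remainder is at most $\zeta^R\le e^{-2R/u}\le e^{-\ell}$ in absolute value. This proves the first claim.

We bound the two parts of $g_j$ by using two circles. On the circle $|s|=\mu/(dB)$ we have $|s|\theta_l\le1$, so $|e^{-s\theta_l}-1|\le2|s|\theta_l$. Hence

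$$|\Phi_j(s)|\le(e/\mu)\exp(2|s|dB/\mu)=e^3/\mu .$$

By Cauchy's estimate, the first part is at most $(k+1)e^3\mu^{-2}(dB/\mu)^k$ in absolute value.

On the circle $|s-\omega|=\omega$ we have $\mathrm{Re}\,s\ge0$ and $|s|\le u^{-2}$. There

$$E\big[|1+(e^{-s\theta_l}-1)\tilde x_l|^2\mid v\big]=|e^{-s\theta_lx_l}|^2+\sigma^2|e^{-s\theta_l}-1|^2\le1+\sigma^2|s|^2\theta_l^2 .$$

Multiplying over $l$ and using $\sigma^2d\le u^5$ gives

$$E|\Phi_j(s)|^2\le\mu^{-2}\exp(\sigma^2dB^2/u^4)\le\mu^{-2}e^{uB^2}.$$

By Cauchy's formula and Minkowski's inequality, $\Phi_{j,r}(\omega)$ has $L^2$ norm at most $\omega^{-r}\mu^{-1}e^{uB^2/2}$. Since $\sum_r\binom mr2^r=3^m$, the second part has $L^2$ norm at most $3^R\mu^{-1}e^{uB^2/2}$.

Both $B$ and $\ln(dB/\mu)$ are at most $\ell$, so both bounds are $\exp(O(u\ell^2))$. □

**Proof of Theorem 1:** Apply Lemma 1 with $D=2dB$, $\beta=e^{-\ell}$, $G^2=n\exp(O(u\ell^2))$ and $T=\lceil G^2e^{2\ell}\rceil$. Together with Lemma 2, this gives

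$$\frac\gamma4E\|\bar\theta-\theta^\circ\|^2\le6dBe^{-\ell}\le\frac{\gamma\varepsilon^2}{16}.$$

Take medians, and keep the links whose estimated $\theta_{ji}$ exceeds $\gamma/2$. The same cases can serve all nodes, and a union bound gives the success probability. Finally, $\ell=O(\ln(d/(\varepsilon\mu)))$. □

The proof uses only the independence, unbiasedness, variance and size of the corrected values. It therefore also covers known error rates that differ between nodes, or between false positives and false negatives.

The next theorem shows that the exponent $1/5$ cannot be improved, even with unlimited computation. Its proof is given in the appendix.

**Theorem 2:** Let $0<p<1/2$, $d\ge60$ and $K=\lfloor(\sigma^2d/e^3)^{1/5}\rfloor$, and suppose $1\le K^3\le d$. There are two networks, each with its own case mix, that have the following properties.

1. Each has $d+1$ roots and one non-root, and all nonzero strengths equal $1/2$.
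2. Their data are $d^{-3}$-regular and contain no null cases before noise.
3. Their structures differ in one link.
4. Any method that finds each structure with probability at least $2/3$ needs at least $e^{K/2}/6$ noisy cases.

For fixed $p$, the condition on $K$ holds for all large $d$. With $\gamma=d^{-3}$ and $\varepsilon=\gamma/3$, Theorems 1 and 2 thus agree up to a factor $O(\ln^2d)$ in the exponent. In particular, no modification of EHL can both work for every case mix and tolerate constant noise with polynomially many cases.

## 4 Learning With Noisy Non-Null Case Data

We now turn to the data of Eq. (2). Throughout this section we assume (R1), (R2), and the following.

**(R3)** There are at least two roots and at least one link, every prior lies in $[\gamma,1-\gamma]$, and $1-2p\ge\gamma$.

Since $\kappa p_j=Q(v_j=1)\le1$ for a root $v_j$, we have $\kappa\le1/\gamma$. The modified K2 algorithm of [12] must be given either the roots or an estimate of the number of null cases. Both can in fact be computed from the noisy data, together with the noise level. Write

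$$b_{ji}=P(v_j=1,v_i=0).$$

**Theorem 3:** For $0<\eta<1$, using $\mathrm{poly}(n,1/\gamma,1/\eta)$ noisy non-null cases and time, one can find the set of roots and estimate $p$, $\kappa$, all priors and all $b_{ji}$ to within $\eta$, with probability at least $0.99$. On this event, the estimate of $p$ does not exceed $p$. Only frequency tables of at most four variables are used.

The proof is given in the appendix.

What made Section 3 expensive was the need to estimate an expectation of $e^{-\tau W}$ from noisy cases. Here such expectations can be computed by *simulating the part of the network already constructed*. The data then have to supply only the pairwise frequencies $b_{ji}$. For a simulated case $x$, the update is

$$\theta_j\leftarrow\theta_j+\alpha\big(x_je^{-\theta\cdot x}-\hat b_{ji}\big),\quad\text{clipped to }[0,B], \tag{8}$$

where $\hat b_{ji}$ estimates $b_{ji}$. This is a GLM-tron step [9]. It compares simulated and observed co-occurrences, as Boltzmann machine learning does [1]. Forward sampling is also suggested in [8], for fitting leak parameters.

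Put $\lambda=\gamma^2/(2(2+nB))$ and $A=5\sqrt n/\lambda$.

**Lemma 4:** Let $S$ be a set of predecessors of a non-root $v_i$ that contains its parents, and let $0<\xi\le1/A$. Suppose we can sample from a distribution $P'$ within total variation distance $\xi$ of the distribution of $v_S$ under $P$. Suppose also that $|\hat b_{ji}-b_{ji}|\le\xi$ for $j\in S$. Then all $\theta_{ji}$ can be found to within $A\xi$ in time $\mathrm{poly}(n,1/\xi)$, with probability at least $1-1/(100n)$.

**Proof:** Eq. (8) is unbiased stochastic gradient descent on the convex function

$$H(\theta)=E_{P'}e^{-\theta\cdot x}+\sum_{j\in S}\theta_j\hat b_{ji}.$$

By Eq. (1), $b_{ji}=E_P[x_je^{-\theta^\circ\cdot x}]$, so $\|\nabla H(\theta^\circ)\|_\infty\le2\xi$. The null case contributes nothing to $xx^T$. Hence

$$E_P[e^{-\theta^\circ\cdot x}xx^T]=\kappa^{-1}E_Q[(1-v_i)xx^T]\succeq\gamma^2I.$$

Replacing $P$ by $P'$ changes this matrix by at most $n\xi\le\gamma^2/2$ in operator norm.

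Let $\Delta=\theta-\theta^\circ$. Apply the inequality $e^{-t}-1+t\ge t^2/(2+|t|)$ with $t=\Delta\cdot x$, noting that $|t|\le nB$. This gives

$$H(\theta)-H(\theta^\circ)\ge\lambda\|\Delta\|^2-2\sqrt n\,\xi\|\Delta\|\ge\frac\lambda2\|\Delta\|^2-\frac{2n\xi^2}\lambda .$$

By Lemma 1, polynomially many steps give $EH(\bar\theta)-H(\theta^\circ)\le\xi^2$. Then

$$E\|\bar\theta-\theta^\circ\|^2\le6n\xi^2/\lambda^2\le(A\xi)^2/4,$$

and taking medians completes the proof. □

Without noise, the same proof applies to any case mix, with $Q$ in place of $P$ and recorded cases in place of simulated ones. Selection alone therefore has only polynomial cost.

With noise, the danger is that errors in early nodes enter the simulation and grow from node to node. The next theorem controls this growth.

**Theorem 4:** Suppose (R1)–(R3) hold, and let $0<\varepsilon\le\gamma/3$. Given the node order, but not $p$, $\kappa$ or the roots, each of the following can be done from noisy non-null data with probability at least $0.9$. The stated cost bounds both cases and time.

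**(a)** If all priors and strengths are multiples of a known $1/M$, the network can be found exactly at cost $\mathrm{poly}(n,M,1/\gamma)$, whatever its in-degree and depth.

**(b)** If the depth is at most $h$, the structure can be found exactly, and all priors and strengths to within $\varepsilon$, at cost $(n/\gamma)^{O(h)}\mathrm{poly}(1/\varepsilon)$, whatever the in-degree.

**(c)** If the in-degree is at most $d$, the output of (b) can be found at cost $\mathrm{poly}(N)$, whatever the depth. Here $N$ is the bound in Eq. (3), evaluated at any known upper bound on $p$ below $1/2$.

**Proof:** (a) Apply Theorem 3 with $\eta=1/(3AM)$, and round the priors to multiples of $1/M$. They are now exact. Process the non-roots in order. If all nodes before $v_i$ are exact, we can sample them exactly from $P$. Lemma 4 with $\xi=\eta$ gives every $\theta_{ji}$, and hence every $c_{ji}=1-e^{-\theta_{ji}}$, to within $1/(3M)$. Rounding makes $v_i$ exact as well, so no error is passed on.

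(b) Put $\varepsilon_r=\varepsilon(An^2)^{r-h-1}$, and apply Theorem 3 with $\eta=\varepsilon_0$. We maintain the following invariant. Every processed node of depth $r$ has the correct parents, and its parameters (its prior, or its $\theta_{ji}$) are within $\varepsilon_r$.

Suppose the parameters of a set of nodes and of all their ancestors are within $\varepsilon_r$. Each conditional probability is then within $n\varepsilon_r$. Coupling node by node shows that the simulated distribution of this set is within $n^2\varepsilon_r$ in total variation.

For the next non-root $v_i$, first apply Lemma 4 to all predecessors, with $\xi=n^2\varepsilon_h=\varepsilon/A$. The error is at most $\varepsilon\le\gamma/3$. Thresholding at $\gamma/2$ gives the parents, and thus the depth $r$ of $v_i$.

Now apply Lemma 4 again, with $S$ equal to the parent set. The parents and their ancestors have depth less than $r$, so we may take $\xi=n^2\varepsilon_{r-1}$. The new error is at most $An^2\varepsilon_{r-1}=\varepsilon_r$, which maintains the invariant. The cost is polynomial in $n$ and $1/\varepsilon_0$. In both (a) and (b), the total failure probability is at most $0.03$.

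(c) Apply Theorem 3 with $\eta=\min(\varepsilon,1/(100nN))$, obtaining the roots, the priors and an estimate $\hat p\le p$. Run the method of Theorem 1 with noise level $\hat p$ on $N$ fresh cases. These can be coupled with $N$ cases of noise level $\hat p$ so that the two databases agree with probability at least $1-nN\eta\ge0.99$. (The same device is used for missing data in [6].) The total failure probability is again at most $0.03$. □

Since (R3) asks only that $1-2p\ge\gamma$, parts (a) and (b) remain polynomial even when the noise level approaches $1/2$ at an inverse polynomial rate.

## 5 Conclusions

In this paper we have found the cost of constructing noisy-or networks from data that are both selected and noisy. When the case mix is unknown, it is $\exp(d^{1/5+o(1)})$. The contrast that [12] observed in EHL, between its indifference to selection and its sensitivity to noise, thus has a counterpart for every learning method. When only null cases are removed, the data identify both distortions, and the dependence on in-degree becomes polynomial for networks of limited precision or bounded depth.

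The results are limited in several respects. For non-null data with arbitrary real strengths and unbounded depth, we have only the subexponential bound of Theorem 4(c), and do not know whether a polynomial one holds. The degree of the polynomial in Theorem 3 is an absolute constant that we have not computed, and the methods have not been tested experimentally. Unknown node orders, and unknown noise levels that vary between nodes, also remain to be treated.

## Appendix

### 1. Proof of Theorem 2

We use the two-point method with matched moments [13,17]. The matching weights are supported on squares, as in Špalek's dual polynomial for OR [14].

Call the roots $v_0,x_1,\dots,x_d$ and the non-root $y$. In both networks, each $x_l$ is a parent of $y$ with strength $1/2$. Network I also has a link of strength $1/2$ from $v_0$ to $y$, and Network II does not. For $-K\le r\le K$, put

$$\nu_r=4^{-K}\binom{2K}{K+r},\qquad t_r=Kr^2/d\le1 .$$

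A finite difference of order $2K$ annihilates polynomials of lower degree. Thus

$$\sum_r(-1)^r\nu_rt_r^j=0\qquad(0\le j<K). \tag{9}$$

Each case mix has two equally likely branches.

- In the first, $v_0=0$ and $x$ is uniform on $e_1,\dots,e_d,e_1+e_2$, where the $e_l$ are the unit vectors.
- In the second, $v_0=1$. We draw $r$ with probability $(1+(-1)^r)\nu_r$ for Network I, and with probability $\nu_r$ for Network II. The $x_l$ are then independent with mean $t_r$.

The probabilities for Network I sum to one by Eq. (9). Neither mix produces a null case.

*Regularity.* Consider the $d+1$ root patterns of the first branch, and the pattern $v_0=1$, $x=\mathbf 0$. Since $\nu_0\ge1/(2K+1)$, each of these occurs together with $y=0$ with probability at least $1/(8(d+1))$.

Let $a(v_0,x)$ be an affine function, and let $Z$ be the sum of its squared values on these patterns. Its constant term equals $a(0,e_1)+a(0,e_2)-a(0,e_1+e_2)$, whose square is at most $3Z$. Every other coefficient is one of the values minus the constant term. The squared coefficients therefore sum to at most

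$$3Z+2Z+6(d+1)Z=(6d+11)Z.$$

So (R2) holds with $1/(8(d+1)(6d+11))$, which is at least $d^{-3}$ for $d\ge60$.

*Indistinguishability.* The networks agree on the first branch, so condition on the second. If $r\ne0$, the probability of $y=0$ is at most $(1-t_r/2)^d\le e^{-K/2}$. Modify both distributions by forcing $y=1$ whenever $r\neq0$. This changes each by at most $e^{-K/2}$ in total variation.

After the modification, $y=0$ implies $x=\mathbf 0$. Its probability is $2\nu_0\cdot\frac12$ in Network I and $\nu_0$ in Network II. These are equal, so the modified distributions differ only on $y=1$. There the difference is $\sum_r(-1)^r\nu_r\,\mathrm{Ber}(t_r)^{\otimes d}$. After noise, its $\ell_1$ norm is that of

$$\Delta=\sum_r(-1)^r\nu_r\,\mathrm{Ber}(p+\mu t_r)^{\otimes d}.$$

By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|\Delta\|_1^2&\le\sum_x\frac{\Delta(x)^2}{\mathrm{Ber}(p)^{\otimes d}(x)}
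=\sum_{r,s}(-1)^{r+s}\nu_r\nu_s\Big(1+\frac{t_rt_s}{\sigma^2}\Big)^d\\
&=\sum_{j=0}^d\binom dj\sigma^{-2j}\Big(\sum_r(-1)^r\nu_rt_r^j\Big)^2 .
\end{aligned}
$$

The terms with $j<K$ vanish by Eq. (9). For $j\ge K$, use $\binom dj\le(ed/K)^j$ and $t_r\le K^3/d$. The $j$th term is then at most

$$\big(eK^5/(\sigma^2d)\big)^j\le e^{-2j}.$$

Hence $\|\Delta\|_1\le2e^{-K}$.

The two distributions of a noisy case are therefore within $\frac12(2e^{-K/2}+e^{-K})\le2e^{-K/2}$ in total variation. For $N$ cases the distance is at most $2Ne^{-K/2}$. Success with probability $2/3$ on both networks requires distance at least $1/3$, so $N\ge e^{K/2}/6$. □

### 2. Proof of Theorem 3

By Hoeffding's inequality, all tables of at most four observed variables can be estimated to $\ell_1$ error $\xi$ from $O(\xi^{-2}\log n)$ cases, with probability at least $0.99$. We assume this event. Each step below needs only $1/\xi=\mathrm{poly}(1/\gamma,1/\eta)$.

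*The roots.* Noise multiplies the covariance of two distinct variables by $\mu^2$. A root $v_i$ is independent under $P$ of each predecessor $v_j$. By Eq. (2),

$$\mathrm{Cov}_Q(v_j,v_i)=(\kappa-\kappa^2)P(v_j=1)P(v_i=1)\le0.$$

For a non-root $v_i$, let $W=\sum_j\theta_{ji}v_j$, and let $W'$ be an independent copy under $Q$. Then

$$
\begin{aligned}
\sum_j\theta_{ji}\mathrm{Cov}_Q(v_j,v_i)&=\tfrac12E[(W-W')(e^{-W'}-e^{-W})]\\
&\ge\tfrac12E[(W-W')^2e^{-W}e^{-W'}]\\
&\ge\tfrac12\gamma^2\sum_j\theta_{ji}^2\ \ge\ \tfrac12\gamma^3\sum_j\theta_{ji}.
\end{aligned}
$$

Here (R2) is used first with $W'$ fixed, and then to obtain $Ee^{-W'}\ge\gamma$. So $v_i$ has noisy covariance at least $\gamma^5/2$ with some predecessor. A threshold at $\gamma^5/4$ separates the roots from the non-roots.

*The noise level.* Let $v_f$ be the first non-root, so that all its predecessors are roots. Write $\mathcal N_p$ for the noise operator on distributions. It is invertible, and if $p'<p$ then $\mathcal N_p=\mathcal N_{p'}\mathcal N_\rho$ for some $0<\rho<1/2$.

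Call a distribution $U$ of $(x_1,x_2,x_3,y)$ a *star* if

$$wU+(1-w)\delta_{\mathbf 0}=P_0$$

for some $w\in[\gamma,1]$ and some $P_0$ of the following form. Under $P_0$, the $x_l$ are independent with means $a_l\in[\gamma,1-\gamma]$, and

$$P_0(y=0\mid x)=q_0q_1^{x_1}q_2^{x_2}q_3^{x_3},\qquad q_0,\dots,q_3\in[\gamma,1].$$

Call the star *strict* if $q_1,q_2,q_3\le1-\gamma$.

Under $Q$, any three predecessors of $v_f$ form a star with $v_f$. Indeed, $w=1/\kappa$, and averaging out the other roots gives $q_0\ge P(v_f=0)\ge Q(v_f=0)\ge\gamma$. The star is strict if all three are parents. If $v_f$ has at most two parents, its joint table with them instead has a zero cell.

**Claim.** Suppose $U,U'$ are distributions with $\mathcal N_pU=\mathcal N_{p'}U'$. Then $p'\ge p$ in each of two situations: (i) $U'$ has a zero cell; (ii) $U$ is a star and $U'$ is a strict star.

To prove this, suppose $p'<p$, so that $U'=\mathcal N_\rho U$. Every cell of $U'$ is then positive, which rules out (i).

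In (ii), $U'$ is a star. Its $2\times2$ table of $(x_2,x_3)$ therefore has rank one on the event $x_1=1$, and also on the event $x_1=1,y=0$. We compute these two tables from $U$, using

$$\det\big[c\,\mathrm{Ber}(s)\otimes\mathrm{Ber}(t)+c'\,\mathrm{Ber}(s')\otimes\mathrm{Ber}(t')\big]=cc'(s-s')(t-t'). \tag{10}$$

Let $\phi(a)=\rho+(1-2\rho)a$. The first table, multiplied by $w$, is

$$\phi(a_1)\,\mathrm{Ber}(\phi(a_2))\otimes\mathrm{Ber}(\phi(a_3))-(1-w)\rho\,\mathrm{Ber}(\rho)\otimes\mathrm{Ber}(\rho).$$

Since $\phi(a_l)>\rho>0$, Eq. (10) forces $w=1$.

Given the clean $x$, the noisy $y$ is now zero with probability $\rho+(1-2\rho)q_0\prod_lq_l^{x_l}$. So the second table is a combination, with two positive coefficients, of

$$\mathrm{Ber}(\phi(a_2))\otimes\mathrm{Ber}(\phi(a_3))\quad\text{and}\quad\mathrm{Ber}(\phi(\bar a_2))\otimes\mathrm{Ber}(\phi(\bar a_3)),$$

where $\bar a_l=a_lq_l/(1-a_l+a_lq_l)$. Eq. (10) forces $q_2=1$ or $q_3=1$. Then $x_2$ or $x_3$ is independent of the other three variables under $U$, and hence under $U'$. But in a strict star, $U'(y=0\mid x_1=1,x_2,x_3)$ depends on both $x_2$ and $x_3$. This contradiction proves the claim.

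To make the claim quantitative, we use the Łojasiewicz inequality [2, Corollary 2.6.7]. It concerns continuous semialgebraic functions $\varphi,\psi$ on a compact semialgebraic set. If $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^m\le c|\varphi|$ for some constants $m$ and $c$.

For each situation in the claim, take the set of all $(\gamma,p,p',U,U')$, together with the star parameters if any. Here $0\le\gamma\le1/4$, $0\le p,p'\le(1-\gamma)/2$, and the tables have at most four variables. These are finitely many fixed compact semialgebraic sets. The function $\psi=\gamma\max(p-p',0)$ vanishes wherever $\varphi=\|\mathcal N_pU-\mathcal N_{p'}U'\|_1$ does. This follows from the claim when $\gamma>0$, and is trivial when $\gamma=0$. Since $\psi\le1$, there is an absolute constant $C$ with

$$\big(\gamma\max(p-p',0)\big)^C\le C\,\|\mathcal N_pU-\mathcal N_{p'}U'\|_1. \tag{11}$$

Now consider the multiples $p'$ of $\xi$ in $[0,(1-\gamma)/2]$. Accept $p'$ if either of the following holds.

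- The empirical table of $v_f$ and one or two predecessors is within $10\xi$ of $\mathcal N_{p'}U'$ for some $U'$ with a zero cell.
- The empirical table of $v_f$ and three predecessors is within $10\xi$ of $\mathcal N_{p'}U'$ for some strict star $U'$.

There are $O(n^3/\xi)$ such tests. Each is a fixed first-order formula over the reals, and so takes a constant number of operations by quantifier elimination [2].

The largest grid point not exceeding $p$ is accepted. To see this, use three parents of $v_f$, or all its parents if there are fewer. Changing the noise level by at most $\xi$ changes the table by at most $8\xi$.

Conversely, Eq. (11) shows that every accepted $p'$ satisfies $p-p'\le(11C\xi)^{1/C}/\gamma$. The smallest accepted value therefore lies in $[p-\eta,p]$ once $\xi\le(\gamma\eta)^C/(11C)$.

*The remaining quantities.* We have $E_Qv_j=E\tilde v_j$, and $E_Q[v_jv_l]=E[\tilde v_j\tilde v_l]$ for $j\ne l$. For distinct roots $v_j$ and $v_l$, Eq. (2) gives

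$$p_j=\frac{E_Q[v_jv_l]}{E_Qv_l},\qquad \kappa=\frac{E_Qv_j}{p_j}.$$

For any two distinct nodes it gives $b_{ji}=E_Q[v_j(1-v_i)]/\kappa$. Every denominator involved, including $\mu$, is at least $\gamma$. These formulas therefore magnify small errors by at most $\gamma^{-O(1)}$. Running the preceding steps with accuracy $\eta\gamma^{O(1)}$ completes the proof. □
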